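# A Short Proof of the Stability Theorems for Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Subrahmanian showed that every stable formula function of a probabilistic deductive database with negation is a minimal fixpoint of its consequence operator, and that every such database has a non-empty stable class. We prove both theorems from the definitions in their original setting: the Herbrand base is finite, and annotation variables and inconsistency are allowed. The consequence operator accepts arbitrary sets of probabilities and always returns intervals, so its least fixpoint for a negation-free program is a plain union of sets. Both theorems follow in a few lines. The argument streamlines the known lattice-theoretic one and uses no outside result.

## 1 Introduction

Probabilistic deductive databases attach probability intervals to the formulas of a logic program without function symbols [9, 10]. In [8], Ng and Subrahmanian added non-monotonic negation, following the stable semantics of Gelfond and Lifschitz [4]. Their main result says that stable formula functions are minimal fixpoints. A companion result says that non-empty stable classes always exist.

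Their development rests on several layers: the complete lattice of formula functions [9], the monotonicity of the negation-free operator [10], Tarski's fixpoint theorem [12], and, for stable classes, a theorem of Yablo and Fitting. The shortest route known to us is the abstract one of Fitting [3] and of Denecker, Marek and Truszczyński [2]. It too begins with a complete lattice and Tarski's theorem.

We make two simplifications. First, we allow a formula to be assigned any set of probabilities. Ordinary unions then replace the lattice operations, and fixpoints turn out to be interval-valued automatically. Second, we derive both theorems from the same fact, that the stability operator $\mathcal{SF}_P$ reverses inclusion. Minimality becomes the chain

$$g\subseteq \mathcal{SF}_P(g)\subseteq \mathcal{SF}_P(h)=h\subseteq g.$$

The resulting proof has fewer prerequisites than the abstract one. That gain is modest, and we claim no new fixpoint principle: the one substantial step is Knaster's union argument [7], which we give in full.

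Section 2 recalls the syntax, and Section 3 treats programs without negation. Sections 4 and 5 prove the two theorems. Section 6 shows that a limiting step is needed in each of them, and compares the proof with earlier work. Section 7 concludes.

## 2 Syntax of General Probabilistic Logic Programs

All definitions below except Definition 4 come from [8].

Fix a language $L$ with finitely many constants and predicate symbols and no ordinary function symbols. Its Herbrand base $B_L$ is finite. Let $bf(B_L)$ be the set of *ground basic formulas*, that is, non-empty conjunctions and non-empty disjunctions of distinct ground atoms.

**Definition 1** 1) A *ground gp-clause* has the form

$$F:\alpha\leftarrow F_1:\alpha_1\wedge\dots\wedge F_n:\alpha_n\wedge\neg(G_1:\beta_1)\wedge\dots\wedge\neg(G_m:\beta_m). \tag{1}$$

Here $n,m\ge0$, the formulas lie in $bf(B_L)$, and the annotations $\alpha,\alpha_i,\beta_j$ are closed, possibly empty, subintervals of $[0,1]$. The *head* of the clause is $F:\alpha$.

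2) A *ground pf-clause* is a ground gp-clause with $m=0$. □

A *gp-program* is a finite set of clauses of this shape which may contain variables. Object variables range over the constants. Annotation variables range over $[0,1]$ and occur in the endpoints of annotations, possibly inside computable functions. A *pf-program* is a gp-program without negation.

Substituting for the variables, evaluating the endpoints and deleting repeated atoms within a formula gives the *ground instances* of a program. There may be infinitely many. The proofs below work for any set of ground gp-clauses.

## 3 Fixpoint Theory for Pf-programs

In this section we recall the consequence operator and express its least fixpoint as a union.

**Definition 2** 1) A *world* is a subset of $B_L$, and a *density* is a probability distribution $p$ on the worlds. We write $p(F)$ for the total probability of the worlds in which $F$ is true.

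2) A *formula function* assigns a closed, possibly empty, subinterval of $[0,1]$ to each $F\in bf(B_L)$.

3) For formula functions, $g\le h$ means that $g(F)\supseteq h(F)$ for all $F$. The words "least" and "minimal" refer to this order. □

**Definition 3** Let $Q$ be a set of ground pf-clauses and $g$ a formula function.

1) A clause of $Q$ *fires at* $g$ if $g(F_i)\subseteq\alpha_i$ for every $F_i:\alpha_i$ in its body.

2) $K_Q(g)$ is the set of densities $p$ such that $p(F)\in\alpha$ whenever $F:\alpha$ is the head of a clause of $Q$ that fires at $g$.

3) The formula function $T_Q(g)$ is given by

$$T_Q(g)(F)=\Big[\min_{p\in K_Q(g)}p(F),\ \max_{p\in K_Q(g)}p(F)\Big],$$

with $T_Q(g)(F)=\emptyset$ if $K_Q(g)$ is empty. □

The extrema exist because $K_Q(g)$ is a closed subset of a finite-dimensional simplex. This is the operator of [8, Definition 9]. There the fired annotations of each $F$ are first intersected, and $p(F)$ is then required to lie in the intersection, which gives the same set $K_Q(g)$.

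**Definition 4** A *range function* assigns an arbitrary subset of $[0,1]$ to each $F\in bf(B_L)$. Inclusions and unions of range functions are taken formula by formula. □

Thus, for formula functions, $g\le h$ means $h\subseteq g$. Definition 3 consults $g$ only through the tests $g(F_i)\subseteq\alpha_i$. It therefore applies unchanged to any range function $g$, and *the value $T_Q(g)$ is still a formula function*. In particular, enlarging the domain creates no new fixpoints.

**Lemma 1** Let $Q\supseteq R$ be sets of ground pf-clauses, and let $g\subseteq k$ be range functions. Then $T_Q(g)\subseteq T_R(k)$.

**Proof.** A clause of $R$ that fires at $k$ is a clause of $Q$ that fires at $g$. Hence $K_Q(g)\subseteq K_R(k)$, and a smaller set of densities gives smaller intervals. □

The next lemma is Knaster's argument [7].

**Lemma 2** Let $\Phi$ be an inclusion-preserving map from range functions to formula functions. Then the union

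$$u=\bigcup\{g\mid g\text{ is a range function and }g\subseteq\Phi(g)\}$$

is a formula function, and it is the least fixpoint of $\Phi$.

**Proof.** Each term $g$ of the union satisfies $g\subseteq\Phi(g)\subseteq\Phi(u)$, so $u\subseteq\Phi(u)$. Applying $\Phi$ shows that $\Phi(u)$ is itself a term, so $\Phi(u)\subseteq u$. Hence $u$ equals the formula function $\Phi(u)$. Every fixpoint $g$ is a term, so $g\subseteq u$, that is, $u\le g$. □

By Lemma 1 with $R=Q$, the operator $T_Q$ preserves inclusion. So its least fixpoint exists, and

$$lfp(T_Q)=\bigcup\{g\mid g\subseteq T_Q(g)\}. \tag{2}$$

## 4 Stability of Formula Functions

From now on $P$ is a gp-program.

**Definition 5** Let $h$ be a range function.

1) The *ff-transform* $ff(P,h)$ is obtained by keeping the ground instances (1) of $P$ with $h(G_j)\not\subseteq\beta_j$ for all $j$, and deleting their negated literals.

2) $T'_P(h)=T_{ff(P,h)}(h)$.

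3) $\mathcal{SF}_P(h)=lfp(T_{ff(P,h)})$.

4) A formula function $h$ is *stable* with respect to $P$ if $\mathcal{SF}_P(h)=h$. □

On formula functions these are Definitions 10–12 and 14 of [8]. For part 2, note that [8] computes $T'_P(h)$ from the heads of the ground instances whose positive and negated literals all hold at $h$. These are exactly the heads of the clauses of $ff(P,h)$ that fire at $h$.

The following lemma extends [8, Lemma 2] to range functions.

**Lemma 3** If $h\subseteq k$ are range functions, then $\mathcal{SF}_P(k)\subseteq\mathcal{SF}_P(h)$.

**Proof.** If $h(G)\not\subseteq\beta$, then $k(G)\not\subseteq\beta$. Hence $ff(P,k)\supseteq ff(P,h)$, and Lemma 1 gives $T_{ff(P,k)}(g)\subseteq T_{ff(P,h)}(g)$ for all $g$. So every term of the union (2) for $ff(P,k)$ is a term of the union for $ff(P,h)$. □

We can now prove the main theorem, [8, Theorem 1].

**Theorem 1** Let $h$ be a stable formula function with respect to a gp-program $P$. Then $h$ is a minimal fixpoint of $T'_P$.

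**Proof.** By stability, $h=T_{ff(P,h)}(h)=T'_P(h)$.

Let $g$ be a fixpoint of $T'_P$ with $g\le h$, that is, $h\subseteq g$. Then $g$ is a fixpoint of $T_{ff(P,g)}$, whose least fixpoint is $\mathcal{SF}_P(g)$. This gives the first inclusion below, and Lemma 3 gives the second:

$$g\subseteq\mathcal{SF}_P(g)\subseteq\mathcal{SF}_P(h)=h\subseteq g.$$

Hence $g=h$. □

## 5 Stable Classes of Formula Functions

Some programs have no stable formula function [8, Example 7]. Following Baral and Subrahmanian [1], the authors of [8] give these programs a meaning through a weaker notion.

**Definition 6** A finite set $C$ of formula functions is a *stable class* with respect to $P$ if $C=\{\mathcal{SF}_P(h)\mid h\in C\}$. □

The lemmas already proved also give [8, Theorem 2].

**Theorem 2** Every gp-program $P$ has a stable class with one or two members.

**Proof.** The map $\mathcal{SF}_P\circ\mathcal{SF}_P$ sends range functions to formula functions, and by Lemma 3 it preserves inclusion. By Lemma 2 it fixes some formula function $u$. Put $v=\mathcal{SF}_P(u)$. Then $\mathcal{SF}_P(v)=u$, so $\{u,v\}$ is a stable class. □

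## 6 Discussion

Apart from Lemma 2, each step above only unfolds a definition or combines inclusions. One might hope to drop Lemma 2 as well, since stability already supplies a least fixpoint and $B_L$ is finite. The following examples, which the proofs do not use, show that some limiting step is needed: both theorems fail if formula functions are restricted to rational endpoints.

Both examples have a single ground atom $a$. A formula function is then one interval, and $T_Q(g)$ is the intersection of the annotations of the fired heads, or $[0,1]$ if nothing fires. Call an interval *rational* if it is empty or has rational endpoints.

**Example 1** Let $P$ consist of the clauses

$$\begin{aligned}
a:[(1+V^3)/2,\,1]&\leftarrow a:[V,1]\\
a:[3/4,\,1]&\leftarrow\neg(a:[1,1]).
\end{aligned}$$

For $h=[1,1]$, the transform keeps only the instances of the first clause. Its operator sends a non-empty $[x,y]$ to $[(1+x^3)/2,1]$, and sends $\emptyset$ to $[1,1]$. The only other transform also intersects the result with $[3/4,1]$. So both operators preserve rational intervals, and Lemma 1 holds for their restrictions to these intervals.

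The fixpoints of $T_{ff(P,h)}$ are $h$ and $[(\sqrt5-1)/2,1]$. Among rational intervals, $h$ is therefore the least fixpoint and would count as stable. However,

$$T'_P([3/4,1])=[91/128,1]\cap[3/4,1]=[3/4,1],$$

and $[3/4,1]<h$. Thus Theorem 1 does not follow from Lemma 1 and the definition of stability by order-theoretic reasoning alone. □

**Example 2** Let $P$ be the single clause

$$a:[(1-V^2)/2,\,1]\leftarrow\neg(a:[V,1]).$$

For a non-empty interval $[x,y]$, the transform keeps the instances with $V>x$. Hence $\mathcal{SF}_P([x,y])=[\varphi(x),1]$, where $\varphi(x)=(1-x^2)/2$. Also $\mathcal{SF}_P(\emptyset)=[0,1]$.

Every member of a stable class thus has the form $[x,1]$ with $0\le x\le1/2$. On this range $\varphi$ at least halves distances, and it fixes $\sqrt2-1$. So the only non-empty stable class is $\{[\sqrt2-1,1]\}$. The iterates of $\mathcal{SF}_P$ starting from $[0,1]$ are all rational, so they never repeat. Theorem 2 therefore cannot be proved by iterating from the bottom element until a cycle appears. □

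We turn to earlier work. Minimality of classical stable models is due to Gelfond and Lifschitz [4], who compare the transforms of a program under two nested interpretations. Lemma 3 uses their idea. Squaring an order-reversing operator, as in Theorem 2, is the idea behind Van Gelder's alternating fixpoint [13] and the stable classes of [1]. The corresponding general theorem is credited in [8] to Yablo [14] and Fitting. The journal version [11] of [8] also develops a model theory based on families of probabilistic interpretations. We have not consulted its proofs and make no comparison with them.

The closest argument we know is that of approximation fixpoint theory [2, 3], which has recently been applied to fuzzy programs [5, 6]. Specialized to gp-programs, and with its bilattice notation removed, it has five steps:

1. Show that formula functions form a complete lattice. A meet is the closed convex hull of a union.
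2. Show that $T_{ff(P,h)}(g)$ is monotonic in $g$ and anti-monotonic in $h$.
3. Invoke Tarski's theorem, including the fact that the least fixpoint of $T$ lies below every $g$ with $T(g)\le g$.
4. Combine steps 2 and 3 to prove minimality.
5. Combine them again to prove that $\mathcal{SF}_P$ is anti-monotonic, and apply step 3 to its square.

Our proof has no step 1, because the equation $u=\Phi(u)$ already makes the union interval-valued. Step 3 is needed only for unions of sets, where it is Lemma 2. The comparison made in both steps 4 and 5 is made once, in Lemma 3. Step 2 and the squaring remain. For a reader who takes steps 1 and 3 as known, the two arguments are of similar length. The saving lies in what a self-contained proof has to establish.

## 7 Conclusions

We have proved both stability theorems of [8] for all gp-programs, with no added assumption of consistency, continuity or finite grounding. Once arbitrary sets of probabilities are admitted as inputs, the least fixpoint of a negation-free program is the union (2), and this union shrinks as clauses are added. Minimality of stable formula functions is then one chain of inclusions, and a second use of the same union produces a stable class.
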